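# Expressing Every Shape Regularizer with 4×4 Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch-based curvature models charge each small window of a binary image a cost taken from one table. In existing models the window size limits the angular precision. We ask which regularizers can be reached if the window stays fixed and only the resolution grows, and we show that all of them can. Every nonnegative lower semicontinuous functional of a shape is the Γ-limit of energies on $4\times4$ patches, with no auxiliary labels and the same table at every position. This includes exactly isotropic curvature, as well as nonlocal priors such as convexity. The tables can be taken from a fixed space of dimension at most nine. The proof fringes the boundary with a thin chain of striped triangles, whose route is programmed by one integer.

## 1. Introduction

Olsson, Ulén, Boykov and Kolmogorov [1] approximate the segmentation energy
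$$\int_S f+w\int_{\partial S}|\kappa| \tag{1}$$
by summing table entries over overlapping patches. They use patches of size $2\times2$, $3\times3$ and $5\times5$ for angular precision $\pi/2$, $\pi/4$ and $\pi/8$. Other integral geometry models [2, 3] also gain accuracy by enlarging the neighborhood.

For *measuring* a digitized shape, growing windows are unavoidable: no weighted count of fixed-size patterns converges even to length [4, 5]. A regularizer, however, is *minimized*, and the minimizer is free to choose how a shape is rendered in pixels. So it is not clear that patch size limits precision at all.

We show that it does not. The paper provides:

- a complete description of the nonnegative continuum limits of $k\times k$ patch energies, for every $k\ge4$;
- a $4\times4$ model whose minimum converges to the infimum of (1) for every data term;
- a short list of local rules that makes a binary image draw an arbitrary curve.

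These are results on expressive power. The tables depend on the resolution and have a huge dynamic range, and we claim no useful rate of convergence.

## 2. Limits of patch energies and related work

A *shape* is a measurable subset of $\Omega=[0,1]^2$, up to null sets. The distance between shapes is $d(S,S')=|S\triangle S'|$. We identify a labeling $\mathbf x\in\{0,1\}^{n\times n}$ with the union of its black pixels (label 1). A *patch energy* is
$$E(\mathbf x)=\sum_\alpha U(\mathbf x_\alpha),$$
where $\alpha$ runs over the $4\times4$ windows inside the image and $U:\{0,1\}^{4\times4}\to\mathbb R$ is one table. There are no boundary conditions. Adding a constant to $U$ makes it nonnegative without changing minimizers.

**Theorem 2.1.** *Let $F$ be any function from shapes to $[0,\infty]$. There are patch energies $E_n$ on the $n\times n$ images with these properties.*

1. *If $\sup_n E_n(\mathbf x_n)<\infty$, there are shapes $S_n$ with $d(\mathbf x_n,S_n)\to0$ and $F(S_n)\le E_n(\mathbf x_n)+o(1)$.*
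2. *Every shape $S$ is a limit of labelings $\mathbf x_n$ with $\limsup E_n(\mathbf x_n)\le F(S)$.*

*All the tables are linear combinations of nine tables that depend on neither $F$ nor $n$.*

Thus $E_n$ Γ-converges to the lower semicontinuous envelope of $F$. Conversely, every Γ-limit is lower semicontinuous. So the nonnegative Γ-limits of patch energies are *exactly* the lower semicontinuous functionals. The same holds for larger windows if windows clipped by the border are allowed their own costs, since such energies include ours.

**Discrete-to-continuum limits.** Periodic ferromagnetic pair interactions of finite range have crystalline limits [6]. Large classes of surface energies can be designed by letting coefficients vary in space [7], and nonlocal limits arise from long-range interactions [8]. The closest closure theorem that we know is for linear elasticity [9], where the designer chooses a heterogeneous medium. Here the range is four pixels, the costs do not depend on position, and the limit is unrestricted.

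**Other related work.** The closest idea is that of universal translation-invariant Hamiltonians [10, 11], which store a target system in a few numbers and unpack it with a tiling. They use large alphabets and reproduce the target through an encoding. Our labeling is binary and must itself converge to the shape, so all the machinery has to fit in vanishing area. Programming a shape into a fixed tile set is also studied in self-assembly [12]. Lemma 3.2 is Terras's parity argument for the $3x+1$ map [13], and tile sets running that map appear in [14].

## 3. Drawing with patches

### 3.1 Reduction to finite lists

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. Let $S_1,\dots,S_N$ be shapes, let $e_1,\dots,e_N\in[0,H]$, and let $0<\delta<1/10$. For all large $n$ there is a patch energy $E$, built from the nine tables, such that:*

- *(a) every $\mathbf x$ with $E(\mathbf x)\le H$ satisfies $d(\mathbf x,S_j)\le C\delta$ and $E(\mathbf x)\ge e_j-C\delta$ for some $j$;*
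- *(b) for every $j$, some $\mathbf x$ satisfies $d(\mathbf x,S_j)\le C\delta$ and $E(\mathbf x)\le e_j+C\delta$.*

*Proof of Theorem 2.1.* If $F\equiv\infty$, take $E_n\equiv n$. Otherwise, by separability, choose a sequence $(S_j,e_j)$ dense in $\{(S,F(S)):F(S)<\infty\}$. Apply the proposition to the first $r$ pairs, with $H=r+\max_{j\le r}e_j$ and $\delta=1/(r+10)$. Let $r=r(n)$ tend to infinity slowly enough. Then (a) gives the first claim, and (b) with density gives the second. ∎

The proposition rests on one long curve that outlines $S_1$, approaches the top of the image, returns to outline $S_2$, and so on. The table fixes this curve up to a vertical shift. The shift decides where the curve first leaves the image, and hence which shape is seen. A linear charge on the shift gives each shape its cost.

### 3.2 Chains of striped triangles

**Cells.** A *symmetry* is a rotation by a multiple of $\pi/2$, or a reflection of the grid combined with exchanging black and white.

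The *standard cell* is the triangle with vertices $(0,0)$, $(b,0)$, $(0,\sigma b/2)$. It is black. It is entered northwards through its horizontal leg, the *base*, and left westwards through its other leg. All other cells are images of it under symmetries and translations. Thus black cells turn left and white cells turn right. We set $\sigma=3$ for black cells entered horizontally and white cells entered vertically, and $\sigma=1$ otherwise.

**Chains.** Fix $0<s<1/10$. A *chain* is a finite sequence of cells $T_1,T_2,\dots$ in which each base is the exit leg of the preceding cell. We require that:

- $T_1$ is a translated standard cell with base from $(1-s,s)$ to $(1,s)$;
- $T_2$ is white;
- no three consecutive cells have the same color.

The colors determine the chain. The hypotenuses of white cells form its left side, and those of black cells its right side. Its *rise* is the sum of the vertical extents of all hypotenuses.

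Let $D$ be the triangle with vertices $(1-s,s)$, $(1,s)$, $(1,0)$. A chain is *embedded* if it lies in $(0,1)\times(0,\infty)$ apart from the point $(1,s)$, and its cells meet each other and $D$ only where the gluing forces them to.

**Pixels.** In its own pixel coordinates $(X,Y)$, a standard cell of *size* $m$ has black *teeth* in columns $c=2,4,\dots,2m$. Tooth $c$ fills rows $1$ to
$$h(c)=2+\sigma(m-c/2).$$
The same rows of column $c-1$ form a white *channel*. The parity of $m$ decides what follows.

- If $m$ is even, there is also a tooth in column $0$. The next cell has the same color and coordinates $(Y-1,-X)$.
- If $m$ is odd, the next cell has the opposite color and coordinates $(h(2)-Y,\,1-X)$.

In both cases the next cell has size
$$m'=\sigma\lfloor m/2\rfloor. \tag{2}$$
The *drawing* of a chain consists of these stripes, with black to the left of the chain and white to its right. Figure 1 shows the result near the vertices.

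```
            sigma = 1                          sigma = 3
........  #####.#.  ######.#.      #.#.....  #####.#.  ######.#.
#.......  ##....#.  .....#.#.      #.#.....  ......#.  .....#.#.
#.#.....  #####.#.  ######.#.      #.#.....  #####.#.  ######.#.
#.#.#...  ###...#.  .....#.#.      #.#.#...  ###...#.  .....#.#.
#.#.#...  #####.#.  #.#.##.#.      #.#.#...  #####.#.  #.#.##.#.
######..  ########  #.#.#####      ######..  ########  #.#.#####
........  ####....  #.###....      ........  ####....  #.###....
#####...  ########  #########      ###.....  ########  #.#######
........  #####...  ######...      ........  #######.  #.######.
####....  ########  #########      ........  ########  #########
```
*Figure 1. Vertices shared by two, three and four cells, up to symmetry (`#` is black). Mixed values of $\sigma$ give no new patches, because no window contains pixels that depend on the values for two different cells.*

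**Lemma 3.2.** *The colors of any chain with $i$ cells are produced by all large initial sizes $m_1$ in some residue class modulo $2^{i-1}$.*

*Proof.* Inductively, adding $2^{i-1}$ to $m_1$ preserves the first $i$ colors and adds the odd number $\sigma_1\cdots\sigma_{i-1}$ to $m_i$. So one of the two subclasses modulo $2^i$ gives $m_i$ any required parity. By (2), the inductive statement then holds for $i+1$. ∎

Given a chain, we always choose $m_1=sn/2+O(1)$ in this class. The pixel cells are then within $O(1)$ pixels of the triangles. Such constants may depend on the chain, but not on $n$.

### 3.3 Enforcing and steering a chain

A *block* is a $2\times2$ group of pixels. Its *type* is black, white or mixed. A checkered *foot*, which fills $D$ and has a tail of length $t$, anchors the chain (Figure 2).

```
###.#.#....
#...#.#.#..
###.#.#.#.#   <- row 1 of the first cell
####.#.#.#.
#####.#.#.#
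######.#.#.
#######.#.#
########.#.
#########.#
##########.
#########.#
##########.
```
*Figure 2. The foot in the lower right corner of the image, for $m_1=3$ and $t=2$.*

**Proposition 3.3.** *Fix an embedded chain and $\theta>0$. For all large $n$ there are a set of* admissible *labelings and a patch energy $t(\mathbf x)\ge0$ with these properties.*

1. *Some patch energy $P$ vanishes on admissible labelings and exceeds any prescribed number on all others.*
2. *Let $\mathbf x$ be admissible, and suppose $T_1,\dots,T_i$, raised by $t(\mathbf x)/n$, stay below height $1-\theta$. Then $\mathbf x$ contains the teeth and channels of these raised cells. With $O(1)$ exceptions, each row of blocks that crosses a hypotenuse has a block of the color opposite to that cell within $O(1)$ pixels of the crossing.*
3. *Let $0\le t\le n/2$ be an integer. Suppose $T_i$ contains a highest point of $T_1,\dots,T_i$ and, raised by $t/n$, lies above height $1+\theta$. Then the raised drawing of $T_1,\dots,T_i$ with its foot, cropped to the image, is admissible and has $t(\mathbf x)=t$.*

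Let $z_0=(1-4s/3,\,5s/3)$, and let $Z$ be the quadrilateral with vertices $(1,0)$, $(1,s)$, $z_0$, $(1-s,s)$. A *route* is a simple polygonal arc in $(0,1)\times(0,\infty)$ that leaves $z_0$ in direction $(1,4)$ and otherwise avoids $Z$.

**Lemma 3.4.** *There is a norm on $\mathbb R^2$, used for all lengths below, with the following property. For every route $\gamma$ and every $\varepsilon>0$, some embedded chain consists of cells inside $Z$ followed by cells $T_i$ of total area at most $\varepsilon$. These $T_i$ lie within distance $\varepsilon$ of points $z_i$ that advance along all of $\gamma$ in steps of at most $\varepsilon$. The rise of $T_1,\dots,T_i$ differs from the length of $\gamma[z_0,z_i]$ by at most $2s$.*

**Lemma 3.5.** *If $s\le\delta$, some route $\gamma$ passes through points $p_1,q_1,\dots,p_N,q_N$ in this order, ends at $q_N$, and satisfies:*

- *$\gamma[p_j,q_j]$ is a vertical segment from height $2j-1$ to $2j$, and $\gamma$ stays below $2j-1$ before $p_j$;*
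- *the part of $\Omega$ to the left of $Z\cup\gamma[z_0,p_j]$ is within $3\delta$ of $S_j$;*
- *each $\gamma[q_{j-1},p_j]$, where $q_0=z_0$, has length at least $1$ inside $\Omega$.*

Proposition 3.3 is proved in Appendix A, and the two lemmas in Appendix B.

### 3.4 Proof of Proposition 3.1

Put $\lambda=(H+1)/\delta$ and $s=\delta/\lambda$, and take $\gamma$ from Lemma 3.5. Let $\ell_j$ be the length of the path $\gamma[z_0,p_j]$ after each height $y$ is replaced by $\min(y,1)$. Define
$$K=\lambda\ell_N-e_N,\qquad a_j=K+e_j-\lambda\ell_j\quad(1\le j\le N),\qquad a_0=K+H+1.$$
Then $a_N=0$. Also $a_{j-1}-a_j\ge1$, because the lengths $\ell_j$ increase by at least $1$.

Below we take $\mu$, $1/\varepsilon$ and $n$ large, in that order. Constants in $O(\delta)$ and $O(s)$ are absolute.

**The energy.** Compress the heights of $\gamma$ by the increasing piecewise linear map $\psi$ that is the identity on $[0,1/2]$ and has
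$$\psi(2j-1)=1-\frac{a_{j-1}-\delta}{\mu},\qquad \psi(2j)=1-\frac{a_j}{\mu}.$$
As $\mu\to\infty$, the compressed lengths up to $p_j$ and up to $q_j$ both tend to $\ell_j$. Apply Lemma 3.4 to the compressed route.

Let $\mathcal T(y)$ be the resulting chain, stopped at the first cell that reaches height $y$. Its two sides are defined by continuing it vertically from its highest point. We use the heights $y=\psi(2j-1)$ and $y=\psi(2j)-\delta/(2\mu)$. For both, and for every upward shift $\tau\le a_0/\mu$, the lemmas give:

> (∗) The shifted $\mathcal T(y)$ has rise $\ell_j+O(s)$ and area $O(\delta)$. Its last cell is within $O(\delta)$ of the top of $\Omega$, and its left side in $\Omega$ is within $O(\delta)$ of $S_j$.

For the last claim, note that a point far from two uniformly close curves lies on the same side of both.

Let $\Lambda(\mathbf x)$ count the windows whose two rightmost bottom blocks have different types. Apart from a margin of $O(1)$ pixels, this is the number of type changes along rows of blocks. Apply Proposition 3.3 with $\theta=\delta/(4\mu)$ and set
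$$E(\mathbf x)=P(\mathbf x)+\frac{\lambda\Lambda(\mathbf x)+\mu\,t(\mathbf x)}{n}-K,$$
where $P>H+K$ on inadmissible labelings.

**Lower bound.** Suppose $E(\mathbf x)\le H$, and put $\tau=t(\mathbf x)/n$. Then $\mathbf x$ is admissible and $\mu\tau\le H+K<a_0-2\delta$. Hence, for some $j\ge1$,
$$a_j-2\delta\le\mu\tau<a_{j-1}-2\delta.$$
The chain $\mathcal T(\psi(2j-1))$, raised by $\tau$, stays below $1-\delta/\mu+2\varepsilon<1-\theta$. It is therefore present in $\mathbf x$. Let $\rho$ be its rise.

By Proposition 3.3(2), in all but $O(1)$ rows of blocks each crossing of a hypotenuse forces its own type change. These changes number $n\rho+O(1)$. Write
$$\Lambda(\mathbf x)=n\rho+n\xi+O(1),$$
where $n\xi\ge0$ counts the remaining changes.

Consider a row above the foot and below the last cell. It meets the chain, and it enters and leaves the chain only through hypotenuses. If the row has no remaining change, it is black on the left side of the chain and white on the right side, up to $O(1)$ pixels. At most $n\xi$ rows have a remaining change. So (∗) gives
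$$d(\mathbf x,S_j)\le\xi+O(\delta).$$
Since $\lambda s=\delta$, it also gives
$$E(\mathbf x)\ge\lambda\ell_j+\lambda\xi+a_j-K-O(\delta)=e_j+\lambda\xi-O(\delta).$$
As $E(\mathbf x)\le H$ and $\lambda=(H+1)/\delta$, we get $\xi=O(\delta)$. This proves (a).

**Upper bound.** Take $t=\lceil n(a_j+\delta)/\mu\rceil$. Raised by $t/n$, the last cell of $\mathcal T(\psi(2j)-\delta/(2\mu))$ lies above $1+\theta$. So its drawing $\mathbf x$ is admissible, and $d(\mathbf x,S_j)=O(\delta)$ by (∗).

Outside $O(1)$ rows, the type changes once at each hypotenuse crossing, once at the left edge of the foot, and nowhere else. Hence $\Lambda(\mathbf x)/n\le\ell_j+O(s)$, and $E(\mathbf x)\le e_j+O(\delta)$. This proves (b).

The energy uses the constant table, the tables for $\Lambda$ and $t$, and the six tables that make up $P$ in Appendix A. ∎

## 4. Applications

### 4.1 Curvature with unlimited precision

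Let $F(S)=w\int_{\partial S}|\kappa|$ for piecewise smooth shapes, and $F=\infty$ otherwise. For $f\in L^1(\Omega)$, the data term $\int_S f$ is bounded and uniformly continuous in $d$. Theorem 2.1 therefore gives
$$\min_{\mathbf x}\Big(E_n(\mathbf x)+\int_{\mathbf x}f\Big)\longrightarrow\inf_S\Big(w\int_{\partial S}|\kappa|+\int_S f\Big).$$
Moreover, the discrete minimizers are within $o(1)$ of a minimizing sequence for (1). The same tables serve every $f$, and no direction is favored in the limit.

### 4.2 Other regularizers

The same argument applies to Euclidean length and Euler's elastica. It also covers hard constraints, such as convexity, prescribed area, or congruence to a template. The limit may even depend on position, although the table does not.

We do not know whether $2\times2$ or $3\times3$ patches suffice. We also make no claim that the LP relaxation of [1] is tight for these tables.

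## References

1. C. Olsson, J. Ulén, Y. Boykov, V. Kolmogorov. Simplifying energy optimization using partial enumeration. arXiv:1303.1749.
2. Y. Boykov, V. Kolmogorov. Computing geodesics and minimal surfaces via graph cuts. ICCV, 2003.
3. C. Nieuwenhuis, E. Töppe, L. Gorelick, O. Veksler, Y. Boykov. Efficient regularization of squared curvature. arXiv:1311.1838.
4. A. M. Svane. On multigrid convergence of local algorithms for intrinsic volumes. arXiv:1310.1783.
5. J. Kampf. A limitation of the estimation of intrinsic volumes via pixel configuration counts. *Mathematika*, 2014.
6. A. Chambolle, L. Kreutz. Crystallinity of the homogenized energy density of periodic lattice systems. arXiv:2106.08111.
7. A. Braides, L. Kreutz. Design of lattice surface energies. *Calc. Var. PDE*, 2018.
8. R. Alicandro, M. S. Gelli. Local and nonlocal continuum limits of Ising-type energies for spin systems. *SIAM J. Math. Anal.*, 2016.
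9. M. Camar-Eddine, P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.*, 2003.
10. T. Kohler, T. Cubitt. Translationally invariant universal classical Hamiltonians. *J. Stat. Phys.*, 2019.
11. S. Piddock, J. Bausch. Universal translationally-invariant Hamiltonians. arXiv:2001.08050.
12. S. M. Summers. Reducing tile complexity for the self-assembly of scaled shapes through temperature programming. arXiv:0907.1307.
13. R. Terras. A stopping time problem on the positive integers. *Acta Arith.*, 1976.
14. M. Cook, T. Stérin, D. Woods. Small tile sets that compute while solving mazes. arXiv:2106.12341.

## A. Patch costs

This appendix proves Proposition 3.3.

### A.1 Local rules

Call a block *checkered* if it is one of the two checkerboard patterns. Each rule below reads three adjacent columns from bottom to top and restricts the next row. The symbol ? stands for either color.

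| Rule | Rows seen | Next row | Where seen in a drawing |
|---|---|---|---|
| R1 | 101, 101 | 101, 100, 000 or 111 | along a white stripe |
| R2 | 101, 101, 000 | 111 | base of a white cell, from inside |
| R3 | 101, 101, 100 | 000 if $\sigma=1$; 100 if $\sigma=3$ | hypotenuse |
| R4 | 101, 100, 100 | 100 | hypotenuse, $\sigma=3$ |
| R5 | 100, 100, 100 | 000 | hypotenuse, $\sigma=3$ |
| R6 | 101, 100, 000 or 100, 100, 00? | 00? | above a tooth |
| R7a | 110, 100 | 100 | shortest tooth |
| R7b | 110, 100, 100 | 00? | shortest tooth |
| R8 | 111, 010 | 010 | bottom of a tooth |
| R9a | 110, 010 | 110 or 000 | along a black base, towards the acute vertex |
| R9b | 110, 010, 110 | 010 | same |
| R10a | 101, 001 | 101 or 000 | along a white base, towards the right angle |
| R10b | 101, 001, 101 | 001 | same |
| R11 | 111, 110 | not 110 | ends of white stripes |

We impose the images of these rules under all eight symmetries. In an image of R3, $\sigma$ is the value for the corresponding image of the standard cell. A rule is waived if its pattern, including the next row, contains a checkered block.

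Three more rules, imposed without symmetries, govern the foot.

- **F1.** The right neighbor of a checkered block is checkered. If a row of blocks has $r$ checkered blocks, the row above has $0$, $r$ or $r+1$.
- **F2.** If a block is checkered and the block above it is not, its upper left pixel equals the pixel above that one.
- **F3.** If, in addition, the block to its left is not checkered, the four pixels immediately to its left, in two columns, are black.

Here neighboring blocks are offset by one pixel. Given the first part of F1, the second part forbids two $2\times2$ arrangements of blocks. So every rule fits in a $4\times4$ window. Let $V$ count the windows containing a violation.

### A.2 Admissible labelings

Write $m=m_1$, and delete the top row and left column of pixels. The remaining $3\times3$ windows correspond bijectively to the $4\times4$ windows of the image, so sums over them are patch energies. They contain $M\times M$ blocks, where $M=n-2$.

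Suppose $V=0$, and let $r_j$ count the checkered blocks in row $j$ from the bottom. Call the row *partial* if $0<r_j<M$. Each quantity below is a sum over $2\times2$ arrangements of blocks:

$$\begin{aligned}
N_{\rm full}&=\textstyle\sum_{j:\,r_j,r_{j+1}>0}(r_j-1), &
N_{\rm step}&=\#\{j: r_{j+1}=r_j+1\ge2\},\\
N_{\rm top}&=\#\{j:0<r_j<M,\ r_{j+1}=0\}, &
t&=\#\{j:0<r_j=r_{j+1}<M\}.
\end{aligned}$$

By telescoping, so is $B=[\text{row 1 is partial}]-[\text{row }M\text{ is partial}]$. Clearly $B\le1$.

Suppose also $B=1$, and put
$$\Phi=N_{\rm full}-(2m-\tfrac12)N_{\rm step}+(2m^2+1)N_{\rm top}.$$
Consider a maximal run of nonempty rows. A step from $r$ to $r+1$ contributes $r-2m-\frac12$. A repetition of $r$ contributes $r-1\ge0$.

- If the run ends in a partial row, it pays the last term of $\Phi$, because row $M$ is not partial. Its steps contribute at least $\sum_{r=1}^{2m}(r-2m-\frac12)=-2m^2$. The run thus contributes at least $1$, with equality exactly for the lengths $1,\dots,1,2,3,\dots,2m+1$.
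- If the run ends in a full row, it still begins with a partial row, since it starts at row 1 or with length 1. Its steps then average at least $M/2-2m-\frac12>1$.

So $\Phi\ge1$. Equality means that there is one run, beginning in row 1, with the outline shown in Figure 2. Use coordinates in which its top pixel row is $Y=1$ and the last image column is $X=2m+2$.

Let $N_{\rm start}$ count the windows whose three right columns read 010, 101, 100, 000. When $\Phi=1$, this pattern must lie on the top edge of the foot. By F2 it must also touch the right border. Hence $N_{\rm start}\le1$.

Call $\mathbf x$ *admissible* if $V=0$ and $B=\Phi=N_{\rm start}=1$. Set
$$P=R_1V+R_2(1-B)+R_3(\Phi-1)+R_4(1-N_{\rm start}).$$
Each term is nonnegative when the earlier ones vanish, and there are finitely many labelings. Choosing $R_1\gg R_2\gg R_3\gg R_4\gg1$ proves part 1.

### A.3 Admissible labelings contain the chain

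Call a cell of size $m$ *seeded* if, in its own coordinates and colors:

- rows 1 and 2 read $0101\cdots01$ in columns $1,\dots,2m$;
- the pixels $(2m,3)$ and $(2m,4)$ are white;
- the pixels $(-1,0),(0,0),(1,0),(-1,1),(0,1)$ are black.

In an admissible labeling the first cell is seeded. Indeed, $N_{\rm start}=1$ fixes the phase of the checkerboard and the pixel $(2m,3)$. Rules F2, F3 and R6 give the rest.

We now show that a seeded cell is present in full and seeds the next cell. Under the hypothesis of part 2, all patterns used below lie inside the image and contain no checkered block.

**The seam.** There are two cases.

- If $(0,2)$ is black, R11 makes $(-1,2)$ white. Columns $-1,0,1$ then read 110, 010 in rows 1 and 2. Put $c_0=0$.
- If $(0,2)$ is white, columns $0,1,2$ read 101, 001 in these rows. Put $c_0=2$.

Call these three columns the *seam*. By R9 or R10, the seam repeats its two rows until it reads 000, which can happen only in an odd row. In particular, column 1 is white up to and including the first row in which column $c_0$ is white.

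**The teeth.** We claim that for each even $c$ with $c_0\le c<2m$, columns $c,c+1,c+2$ read, from row 1,
$$\underbrace{101,\dots,101}_{h(c+2)},\ \underbrace{100,\dots,100}_{\sigma},\ 000,\ 00?. \tag{3}$$
By R3–R6, the whole word follows once its first 100 is in place.

Suppose the claim holds up to row $y$, where $2\le y\le h(c_0+2)$. Let $c^*\le2m$ be the largest even index with $h(c^*)\ge y$. The words for $c\ge c^*$ are already complete. From them, or from the seed if $c^*=2m$, the pixel $(c^*,y+1)$ has its claimed color. If it is white, so is $(c^*,y+2)$.

In row $y+1$, column 1 is white by the seam. The reflected R1 says that 010, 010 is followed by 010, 110, 111 or 000. Applied repeatedly, it makes columns $3,5,\dots,c^*-1$ white in that row.

If $(c^*,y+1)$ is black, R1 makes $(c^*-2,y+1)$ black. If it is white, R1 allows 100 or 000 in columns $c^*-2,\dots,c^*$. Rule R2 excludes 000, because $(c^*,y+2)$ is white. So $(c^*-2,y+1)$ is black in both cases, and R1 passes this on to columns $c^*-4,\dots,c_0$. This proves (3).

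The words (3) also supply a white block beside the hypotenuse in every pair of adjacent rows and every pair of adjacent columns, with $O(1)$ exceptions.

**The next cell.** Column $c_0$ first turns white in row $h(c_0)+1$, which must be odd. Since $h(0)=2+\sigma m$, $h(2)=2+\sigma(m-1)$ and $\sigma$ is odd, the first case of the seam occurs exactly when $m$ is even.

In the coordinates of the next cell, the seam and the five black seed pixels give, in columns $-1,\dots,2m'+2$,
$$\text{row }0:\ 11\cdots110,\qquad \text{row }1:\ 11\,(01)^{m'}\,00.$$
Rule R8 gives row 2. Rules R7 and R6 make $(2m',3)$ and $(2m',4)$ white. The next cell is therefore seeded, and part 2 follows by induction.

### A.4 Drawings are admissible

The last cell lies outside the image. So, away from the foot, each window of the drawing lies in a uniform region, in periodic stripes, along one base or hypotenuse, or at a vertex as in Figure 1. None of these contains a checkered block.

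Write each row of a $3\times3$ pattern as an octal digit, from bottom to top. Up to symmetry, the patterns that occur are

```
000 555 755 722 075 072 554 540 400 200 544 444 440 644 064 476 763 633
```

Among their symmetric images, the relevant continuations are:

| First two rows | 55 | 64 | 72 | 62 | 51 | 76 |
|---|---|---|---|---|---|---|
| Third row | 5, 4, 0, 7 | 4 | 2 | 6, 0 | 5, 0 | 0, 2, 3, 7 |

This verifies R1, R7a, R8, R9a, R10a and R11.

The three-row hypotheses occur only at the places named in the table of rules. There the conclusions hold for the following reasons.

- R2 holds because a base is backed by a stripe of the opposite color.
- R3–R5 hold because consecutive teeth differ in height by $\sigma$.
- R7b holds because the shortest tooth has height 2.
- R6 holds because the two rows above a tooth are white, both in its column and in the next one to the right. Figure 1 confirms this at the vertices.
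- R9b and R10b hold because teeth and channels alternate along a base, with one further pixel of the alternation at each end.

Near the foot, F1–F3 hold by construction. A pattern there with no checkered block lies along the first hypotenuse, agrees with the three-cell vertex of Figure 1, or meets the left edge of the foot. In the last case it can trigger only R11, which holds. Finally, $B=\Phi=N_{\rm start}=1$, and the tail has $t$ repetitions. This proves part 3. ∎

## B. Steering

### B.1 Proof of Lemma 3.4

A *zigzag* is a maximal run of cells of alternating colors. The value of $\sigma$ is constant on a zigzag and changes between consecutive zigzags. So growing zigzags, with $\sigma=3$ and direction $\pm(1,1)$, alternate with shrinking ones, with $\sigma=1$ and direction $\pm(-1,1)$.

**Darts.** Consider a growing zigzag that ends northwards on the leg $[(0,0),(1,0)]$, followed by a shrinking one. Extend both indefinitely away from this leg.

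Going back two cells applies the map $p\mapsto\frac49p-(\frac49,\frac23)$. Going forward two cells applies $p\mapsto\frac14p+(-\frac14,\frac12)$. The two zigzags therefore fill the triangles over the leg with apexes
$$z_-=(-\tfrac45,-\tfrac65),\qquad z_+=(-\tfrac13,\tfrac23).$$
Call their union a *dart*. With $u=\frac7{15}(1,4)$ and $v=\frac7{15}(4,1)$, its vertices relative to $z_-$ are
$$0,\qquad \tfrac37u+\tfrac67v,\qquad u,\qquad \tfrac47u+\tfrac27v.$$

The half-turn and the diagonal reflection with colors exchanged both preserve $\sigma$. They give darts for all four steps $\pm u,\pm v$. Let $Q=[0,1]u+[0,1]v$. Apart from its two tips, a dart starting at $z$ lies in the interior of $z+Q$ for a positive step, and of $z-Q$ for a negative step.

**Paths of darts.** Take a self-avoiding path in the lattice $2\mathbb Zu+2\mathbb Zv$, and split each edge into two steps. Two of its darts could share a parallelogram only if a positive step started at some $z$ and a negative step at $z+u+v$. Both points would be edge midpoints, and both steps would enter the same lattice vertex. This is impossible. So the darts meet only at consecutive tips.

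**Finite chains.** Join consecutive darts by keeping $q$ cells of the shrinking zigzag and $p$ cells of the next growing one. The parity of $q$ selects the sign of the next step. The parity of $p$ then selects $u$ or $v$. The scale changes by $2^{-q}(3/2)^p$.

Since $\log2/\log3$ is irrational, this factor can be made arbitrarily close to $1$, with $p$ and $q$ arbitrarily large and of prescribed parities. Thus finite chains converge, zigzag by zigzag, to any finite path of darts.

These chains are eventually embedded. Consecutive zigzags lie on opposite sides of the line through their common leg, and all other pairs have disjoint compact limits.

**Following the route.** Let $\rho_u$ and $\rho_v$ be the rises of the darts for $u$ and $v$. Define
$$\|\alpha u+\beta v\|=\rho_u|\alpha|+\rho_v|\beta|.$$
Replace each edge of $\gamma$ by a monotone staircase in $z_0+2\eta(\mathbb Zu+\mathbb Zv)$. Erase any loops, which can occur only within $O(\eta)$ of the vertices of $\gamma$. As $\eta\to0$, the corresponding darts follow $\gamma$ uniformly and have total area $O(\eta)$. Their accumulated rise converges uniformly to length along $\gamma$.

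The first zigzag starts at $T_1$ and shrinks towards $z_0$ inside $Z$. Its rise is at most $4s/3$. The first darts lie above $z_0$, and the others stay away from $Z$. Taking $\eta$ small, and then a close enough finite chain, proves the lemma. ∎

### B.2 Proof of Lemma 3.5

Start with a short segment from $z_0$ in direction $(1,4)$. At stage $j$, remove $Z$ and the arc built so far from $(0,1)\times(0,2j-1)$. The remaining open set $W$ is connected, since the arc has a free end.

Choose finitely many disjoint closed squares in $W\cap\Omega$ that cover all but area $\delta$ of $\Omega\setminus Z$. By Lebesgue density, they can be chosen and colored so that their coloring differs from that of $S_j$ on area at most $\delta$. Continue the arc within $W$ to a point $p_j$ on the top side, avoiding the squares.

We want black squares on the left and white squares on the right. If a square is on the wrong side, join it to the new piece of arc by a polygonal path in $W$ that avoids the other squares, stopping at first contact. Replace a short part of the new piece by a thin detour along this path and around the square. This changes the side of that square and of no other.

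After finitely many detours the error is at most $2\delta+|Z|\le3\delta$. Add small wiggles away from the squares until the new piece has length at least $1$ in $\Omega$. Then append the vertical segment to $q_j$. ∎
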